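# INERTIA-REGULARIZED STRUCTURED BFGS APPROACHES THE STEEPEST DESCENT RATE ON OPEN SETS OF STRONGLY CONVEX PROBLEMS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Petra, Chiang, and Anitescu proved local superlinear convergence for a structured BFGS update, $B^P$, that uses the Hessian of one part of the objective. Their algorithm adds a multiple of the identity to indefinite approximations, doubling it as needed. We show that the superlinear rate does not extend globally, even when both parts are strongly convex and the initial Hessian is exact. For every $n\ge4$ and $\kappa>3$, there are open sets of problems with condition number at most $\kappa$ on which, with exact linesearches, the regularization never switches off and convergence is linear. The factor can be arbitrarily close to the steepest descent bound $(\kappa-1)/(\kappa+1)$. This is the worst possible factor among runs with summable errors and bounded approximations and inverses. The examples extend to every growth factor $\beta>1$ of the shift when $\kappa>(\beta+1)/(\beta-1)$. We also obtain open sets of linearly convergent runs with unit Wolfe steps, and show that the subspace variants of the update can lose finite termination on convex quadratics.

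**Key words.** structured quasi-Newton, BFGS, inertia regularization, convergence rate, lower bound

**AMS subject classifications.** 90C53, 90C30, 65K05

## 1. Introduction and motivation.

We study the problem

$$\min_{x\in\mathbb R^n} f(x),\qquad f=k+u, \tag{1}$$

in which both gradients and the Hessian $K=\nabla^2k$ can be evaluated, while $\nabla^2u$ must be replaced by an approximation $A_i$. Put $g_i=\nabla f(x_i)$ and $B_i=K(x_i)+A_i$, and write the BFGS formula as

$$\mathbb B(M;s,y)=M-\frac{Mss^TM}{s^TMs}+\frac{yy^T}{y^Ts}.$$

The $B^P$ algorithm of Petra, Chiang, and Anitescu [11, (15), (31)] is

$$(B_i+\sigma_iI)s_i=-\alpha_ig_i,\qquad x_{i+1}=x_i+s_i, \tag{2}$$

$$B_{i+1}=\mathbb B\big(K(x_{i+1})+A_i;\,s_i,\hat y_i\big),\qquad \hat y_i=\nabla u(x_{i+1})-\nabla u(x_i)+K(x_{i+1})s_i. \tag{3}$$

Here $\alpha_i>0$ is the steplength. The shift $\sigma_i\geq0$ makes the matrix in (2) positive definite (p.d.) and is not stored in $A_i$.

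By a *shift rule* we mean a choice $\sigma_i=\sigma(B_i)$ that depends only on the current matrix and vanishes on p.d. matrices. The *geometric rule* with seed $\bar\sigma>0$ and growth factor $\beta>1$ takes the first admissible value among $0,\bar\sigma,\beta\bar\sigma,\beta^2\bar\sigma,\dots$. Doubling is used in [11]. That paper also has a special first trial for the case $\hat y_i^Ts_i\le0$, which never occurs in our examples.

The iteration is superlinearly convergent when $x_0$ and $B_0$ are close enough to a nondegenerate minimizer and its Hessian [11, Theorem 14]. Unstructured BFGS needs no closeness assumption if $f$ is strongly convex with Lipschitz Hessian [7, 12, 13]. It is natural to ask whether (2)–(3) inherits this property.

Experiment 1 of [11] suggests a favorable test case:

$$k=\eta f,\qquad u=(1-\eta)f,\qquad A_0=\nabla^2u(x_0). \tag{4}$$

We have added the exact initialization. The algorithm is then BFGS for $\eta=0$ and Newton's method for $\eta=1$. We show that for every $\eta$ strictly between these values, its convergence factor can approach the steepest descent bound

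$$\rho_*(\kappa)=\frac{\kappa-1}{\kappa+1}.$$

The mechanism is as follows. The approximation acquires a spurious negative eigenvalue. The resulting shift makes the iterates zigzag in a plane on which the approximation is already correct, so the secant equation never detects the error.

In section 2 we produce this situation by an arbitrarily small $C^2$ perturbation of any strictly convex quadratic with $n\ge3$ and $\kappa>1$. One function serves for all shift rules (Theorem 4). An exactly invariant plane could be a fragile accident, so in section 3 we analyze the coupled motion of iterate and matrix near it. This yields the main result, Theorem 7: for geometric rules and the stated ranges of $n$ and $\kappa$, slow convergence occurs on open sets of data. Sections 3.3–3.5 treat unit steps, a matching upper bound, and quadratic objectives.

Local convergence of structured BFGS was established by Dennis, Martinez, and Tapia [6], and limited-memory versions of (3) appear in [3]. The counterexamples of Dai [5] and Mascarenhas [10] for ordinary BFGS are nonconvex. Recent strongly convex examples limit the order of BFGS within the superlinear regime [8, 15] or show nonconvergence of DFP with a Hölder continuous Hessian [9]. We use the device, also employed in [9, 15], of prescribing a trajectory and realizing it by disjoint corrections to a quadratic. The zigzags of steepest descent go back to Akaike [1], and their stability for gradient methods is studied in [14]. In our setting the preconditioner also moves, and its feedback can destabilize a zigzag.

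**Notation.** Norms are Euclidean or spectral, and $\|x\|_Q^2=x^TQx$. The *convergence factor* of a run is $\lim\|x_{i+1}-x_*\|_Q/\|x_i-x_*\|_Q$, where $x_*$ is the minimizer and $Q=\nabla^2f(x_*)$. The eigenvalues of $Q$ are $\lambda_1\le\dots\le\lambda_n$, with orthonormal eigenvectors $q_j$. The *data* of a run are $(k,u,x_0,A_0)$, with $k,u\in C^3$ and $A_0$ symmetric. The distance between two functions is the supremum over $\mathbb R^n$ of the derivatives of their difference of orders zero to three.

## 2. Derivation of slowly convergent runs.

Suppose that $k$ is quadratic and $f(x)=\frac12x^TQx$. We often use *normalized coordinates*, replacing $x$ by $Q^{1/2}x$ and $B$ by $Q^{-1/2}BQ^{-1/2}$. Then $f=\frac12\|x\|^2$, the update is $B_+=\mathbb B(B;s,s)$, and (2) reads

$$s=T(Es-\alpha x),\qquad E=I-B,\qquad T=(I+\sigma Q^{-1})^{-1}. \tag{5}$$

The eigenvalues of $T$ are $t_j=\lambda_j/(\lambda_j+\sigma)$.

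### 2.1. Zigzags that leave the matrix unchanged.

**LEMMA 1.** *In this quadratic setting, let $V$ be spanned by two eigenvectors of $Q$ with distinct eigenvalues. Suppose that $B_0$ is indefinite and agrees with $Q$ on $V$, and that $x_0\in V$ has two nonzero components. For any shift rule and exact linesearches, $B_i=B_0$ for all $i$. In normalized coordinates,*

$$\|x_{i+1}\|=\rho\|x_i\|,\qquad x_{i+2}=\rho^2x_i,\qquad \frac{s_i^Ts_{i+1}}{\|s_i\|\|s_{i+1}\|}=-\rho,$$

*where $\rho=\sin\angle(x_0,Tx_0)\in(0,1)$.*

*Proof.* Since $E$ vanishes on $V$, the solution of (5) for $x\in V$ is $s=-\alpha Tx\in V$. Thus $Bs=s$, and neither $B$ nor $\sigma$ changes.

The point $x_1$ is the orthogonal projection of $x_0$ onto the line $V\cap(Tx_0)^\perp$. By symmetry of $T$, the next line $V\cap(Tx_1)^\perp$ is spanned by $x_0$. The iteration therefore projects alternately onto two lines whose angle has cosine $\rho$. This gives the first two identities and $\|s_{i+1}\|=\rho\|s_i\|$. Finally, $s_i^Ts_{i+1}=\rho^2s_i^Tx_i=-\rho^2\|s_i\|^2$. ∎

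For $V=\operatorname{span}(q_1,q_n)$, we call $x\in V$ *balanced* if $t_1(q_1^Tx)^2=t_n(q_n^Tx)^2\neq0$ in normalized coordinates. In that case all later iterates are balanced, and

$$\alpha=\frac2{t_1+t_n},\qquad \rho=\frac{t_n-t_1}{t_n+t_1}. \tag{6}$$

### 2.2. Loss of positive definiteness.

We next build a sequence of $2\times2$ updates that turns small variations of curvature into a negative eigenvalue $-b$. Fix $\eta\in(0,1)$ and a small $t>0$, and let $J$ be the rotation by $\pi/2$.

Start from $R_0=(1+t)I$. Let $\Lambda_j\ge\ell_j$ be the eigenvalues of $R_j$, let $v_j$ be a unit eigenvector for $\Lambda_j$, and set

$$\hat z_j=(1+t)v_j+tJv_j,\qquad R_{j+1}=\mathbb B(R_j;v_j,\hat z_j).$$

In the basis $(v_j,Jv_j)$,

$$R_{j+1}=\begin{pmatrix}1+t&t\\ t&\ell_j+t^2/(1+t)\end{pmatrix}.$$

The Rayleigh quotient at $\hat z_j$, the row sums, and the determinant give, inductively,

$$1+t+\frac{t^2}{1+t}<\Lambda_{j+1}\le1+3t,\qquad 0<\ell_{j+1}=\frac{(1+t)\ell_j}{\Lambda_{j+1}}<\ell_j. \tag{7}$$

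Hence $\ell_j\to0$. Let $m\geq1$ be the first index with $\ell_m<t$, and put $C_j=R_j-tI$ for $j\le m$. Then $C_0=I$ and $\det C_m<0$. For $j<m$, define

$$d_j=v_j,\qquad z_j=v_j+\frac t{1-\eta}Jv_j,\qquad \gamma_j=1.$$

These will be a step direction, the gradient change per unit length, and a steplength. There are two versions of the last step.

- **(E)** For a prescribed $b>0$, take a unit vector $d_m$ with $d_m^TC_md_m=-\det C_m/b$, and set $\gamma_m=t$.
- **(U)** Take $d_m=v_m$ and $\gamma_m=1$, and set $b=t-\ell_m$.

In both versions set $z_m=d_m$. The Schur complement of $d_m^TC_md_m$ in $C_m$ is $-b$, so

$$C_{m+1}:=\mathbb B(C_m;d_m,d_m)=I-(1+b)(Jd_m)(Jd_m)^T. \tag{8}$$

**LEMMA 2.** *For small $t$, the vector $d_m$ can be chosen so that the following hold.*

(i) *For $0\le j\le m$, there is a p.d. matrix $\hat B_j=C_j+O(\sqrt t)$ with $\hat B_jd_j=\gamma_jz_j$.*

(ii) *For $1\le j\le m$, the vector $z_j$ is neither orthogonal to $d_{j-1}$ nor parallel to $\hat z_{j-1}$.*

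*The constant in* (i) *depends only on $\eta$ and, in version* (E)*, on $b$.*

*Proof.* Choose the sign of $v_j$ so that its angle $\varphi_j$ from $v_{j-1}$ is acute. The matrix displayed above and (7) give

$$\tan\varphi_j=\frac{\Lambda_j-1-t}{t}=\frac t{1+t-\ell_j}\in\Big(\frac t{1+t},\,2\Big].$$

Consider any step other than the last step of (E). Then $\hat B_j=\mathbb B(R_j;v_j,z_j)=R_j+O(t)$ satisfies (i). The angle from $d_{j-1}$ to $z_j$ lies in $[\varphi_j,\varphi_j+O(t)]$. It is therefore strictly between the angle of $\hat z_{j-1}$ and $\pi/2$, which proves (ii).

For the remaining step, write the eigenvalues of $C_m$ as $\Lambda\in[1,1+2t]$ and $-\ell\in(-t,0)$. The equation for $d_m$ has the two nonparallel solutions

$$d_m=\pm\sin\vartheta\,v_m+\cos\vartheta\,Jv_m,\qquad \sin^2\vartheta=\frac{\ell(1+\Lambda/b)}{\Lambda+\ell}=O(t).$$

Choose one that is not orthogonal to $d_{m-1}$. Since $\tan\varphi_m<t$, it equals $Jd_{m-1}+O(\sqrt t)$ and is not parallel to $\hat z_{m-1}$. The matrix $\hat B_m=I-(1-t)d_md_m^T$ satisfies (i). ∎

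### 2.3. Realization by a convex objective.

Exact linesearches impose orthogonality conditions on consecutive steps. To meet them, we insert between the planar steps additional steps along which $A_i$ does not change.

**LEMMA 3.** *Let $n\ge3$, $\eta\in(0,1)$, $\delta>0$, and $Q\succ0$. Let $w^TQ^{-1}w>1$, $\bar x\ne0$, and $w^T\bar x=0$. There are a strongly convex $f\in C^\infty$, a point $x_0$ with $\|x_0\|\le\delta$, and an index $N$ such that the run (2)–(4) with exact linesearches has the following properties.*

(i) *$B_0,\dots,B_{N-1}$ are p.d., $B_N=Q-ww^T$, and $x_N$ is a positive multiple of $\bar x$.*

(ii) *$\|\nabla^2f-Q\|\le\delta$ everywhere, and $f(x)=\frac12x^TQx$ whenever $\|x\|\ge\delta$ or $\|x\|_Q\le2\|x_N\|_Q$.*

*If $w$ may be replaced by a suitable multiple with $1<w^TQ^{-1}w<1+\delta$, one can also have $\alpha_0=\dots=\alpha_{N-1}=1$.*

*Proof.* Unshifted iterations commute with linear changes of variables. We may thus take $Q=I$. After an orthogonal transformation, it suffices to reach $x_N=e_3$ and $B_N=C_{m+1}$. We use version (E) with $b=w^TQ^{-1}w-1$, or version (U) for the last assertion. The matrices of section 2.2 act on $\operatorname{span}(e_1,e_2)$ and are extended by the identity. All vectors below lie in $\operatorname{span}(e_1,e_2,e_3)$.

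Set $N=2m+2$, and prescribe

$$A_i=C_{\lfloor i/2\rfloor}-\eta I\qquad(1\le i\le N).$$

We choose $s_i,g_i,B_i$ backward from $x_N=g_N=e_3$ and $B_N=C_{m+1}$. We put $x_i=x_{i+1}-s_i$, and the Hessian at $x_i$ will be $G_i=(B_i-A_i)/\eta$. The induction maintains

$$d_j^Tg_{2j+2}=0,\qquad e_3^Tg_{2j+2}\ne0. \tag{9}$$

*Odd steps.* For a large $\tau$, set

$$s_{2j+1}=\tau d_j,\qquad g_{2j+1}=g_{2j+2}-\tau z_j,$$

$$B_{2j+1}=\hat B_j-\frac{\gamma_j}\tau\big(g_{2j+2}d_j^T+d_jg_{2j+2}^T\big).$$

Then $B_{2j+1}$ is p.d. and $B_{2j+1}s_{2j+1}=-\gamma_jg_{2j+1}$.

*Even steps with $j\ge1$.* The matrix $\hat A=A_{2j}/(1-\eta)$ satisfies $\hat Ae_3=e_3$ and $\hat Ad_{j-1}=z_{j-1}$. Define $s=s_{2j}$ by

$$\hat z_{j-1}^Ts=0,\qquad z_{j-1}^Ts=d_{j-1}^Tg_{2j+1},\qquad g_{2j+1}^Ts=0, \tag{10}$$

and set $g_{2j}=g_{2j+1}-\hat As$. The second equation gives $d_{j-1}^Tg_{2j}=0$.

The vectors $\hat z_{j-1}$ and $z_{j-1}$ are independent. The first two equations thus determine the planar part of $s$, which is $\tau a+O(1)$ as $\tau\to\infty$. Here $\hat z_{j-1}^Ta=0$ and $z_{j-1}^Ta=-d_{j-1}^Tz_j$. Lemma 2(ii) gives $a\ne0$ and then $a^Tz_j\ne0$. The third equation becomes

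$$(e_3^Tg_{2j+2})(e_3^Ts)=\tau^2a^Tz_j+O(\tau).$$

Consequently $\|s\|$ has order $\tau^2$, $s/\|s\|\to\pm e_3$, and $g_{2j}=-s+O(\tau)$. This preserves (9).

Let $r=-g_{2j}-R_js$. Then $r=o(\|s\|)$, and $r^Td_{j-1}=0$ by (10). With $\tilde s=s-(s^Td_{j-1})d_{j-1}$, put

$$B_{2j}=R_j+\frac{r\tilde s^T+\tilde sr^T}{\|\tilde s\|^2}-\frac{(r^T\tilde s)\,\tilde s\tilde s^T}{\|\tilde s\|^4}.$$

This matrix tends to $R_j\succ0$, and it satisfies $B_{2j}s=-g_{2j}$ and $B_{2j}d_{j-1}=R_jd_{j-1}$.

*The first step.* Choose a long vector $s_0\perp g_1$, and set

$$g_0=g_1-s_0,\qquad A_0=\mathbb B\big(B_1;s_0,B_1s_0-(1-\eta)g_1\big)-\eta G_1,\qquad B_0=\frac{A_0}{1-\eta}.$$

Then $G_0=B_0$, so $A_0=(1-\eta)G_0$ as required by (4). Since $A_1=(1-\eta)I$, we have $B_0s_0=-g_0$, and $B_0\to I$ as $\|s_0\|\to\infty$.

*Verification of (3).* The correction $A_{i+1}-A_i$ in (3) depends only on $s_i$, $\hat y_i$, and $(\eta G_{i+1}+A_i)s_i$. There are four cases.

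- For $i=0$ we have $\hat y_0=B_1s_0$. The identity $\mathbb B(\mathbb B(M;s,y');s,y)=\mathbb B(M;s,y)$ shows that the update returns $B_1$.
- For $i=2j\geq2$ we have $\eta G_{i+1}+A_i=B_{i+1}$ and $\hat y_i=B_{i+1}s_i$. The correction is zero.
- For $i=2j+1$ with $j<m$, we have $\eta G_{i+1}d_j=(\eta+t)d_j$. Hence $(\eta G_{i+1}+A_i)d_j=R_jd_j$ and $\hat y_i=\tau\hat z_j$. The correction is $R_{j+1}-R_j=C_{j+1}-C_j$.
- For $i=N-1$ we have $G_N=I$, and the update is (8).

*Interpolation.* Take the successive lengths so large that, for all $i<N$,

$$\|x_{i+1}\|+\|g_{i+1}\|\le t\|s_i\|,\qquad g_{i+1}-g_i=s_i+O(t\|s_i\|),\qquad G_i=I+O(\sqrt t).$$

The constants do not depend on $i$ or $N$. For small $t$, it follows that $\|x_{i+1}\|\le\|x_i\|/4$ and $g_i-x_i=O(t\|x_i\|)$.

Fix a smooth function $\chi$ that equals one near the origin and is supported in the open ball of radius $1/2$. Define

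$$f(x)=\tfrac12\|x\|^2+\sum_{i<N}\chi\Big(\frac{x-x_i}{\|x_i\|}\Big)\Big[(g_i-x_i)^T(x-x_i)+\tfrac12(x-x_i)^T(G_i-I)(x-x_i)\Big].$$

The supports are disjoint and avoid the ball $\|x\|\le2\|x_N\|$. Thus $\nabla f(x_i)=g_i$, $\nabla^2f(x_i)=G_i$, and $\nabla^2f=I+O(\sqrt t)$ uniformly. For small $t$ the function is strongly convex. Each step is then an exact linesearch step, because $g_{i+1}^Ts_i=0$.

Finally, return to the original coordinates and take $t$ small enough for the Hessian bound in (ii). Replacing $f(x)$ by $c^2f(x/c)$ and $x_i$ by $cx_i$, with $c$ small, confines the construction to the ball of radius $\delta$. ∎

**THEOREM 4.** *Let $n\ge3$, $\eta\in(0,1)$, and $\delta>0$. Let $Q\succ0$ have condition number $\kappa>1$, and let $0<\bar\rho<\rho_*(\kappa)$. There are a strongly convex $f\in C^\infty$, with minimizer $0$, $\nabla^2f(0)=Q$, and $\|\nabla^2f-Q\|\le\delta$, and a point $x_0$ with $\|x_0\|\le\delta$, such that the following holds. For every shift rule, the run (2)–(4) with exact linesearches is regularized at all sufficiently late iterations and has a convergence factor in $(\bar\rho,1)$.*

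*Proof.* Apply Lemma 3 with $w=\sqrt{\lambda_2+b}\,q_2$, where $b>0$, and $\bar x=q_1/\lambda_1+q_n/\lambda_n$. From iteration $N$ on, Lemma 1 applies with a shift $\sigma>b$.

As $\sigma\to\infty$ we have $\sigma T\to Q$. The factor in Lemma 1 therefore tends to

$$\Big(1-\frac{4\lambda_1\lambda_n}{(\lambda_1+\lambda_n)^2}\Big)^{1/2}=\rho_*(\kappa).$$

Choose $b$ so that the factor exceeds $\bar\rho$ for all $\sigma>b$. ∎

There is no conflict with [11, Theorem 14]. Its neighborhoods depend on a Lipschitz constant of the Hessian, and that constant is large here.

The theorem also separates the two updates proposed in [11]. The other one is $B^M_+=\mathbb B(B^M;s,\hat y)$. Under (4), $\hat y$ is the product of $s$ with an average of Hessians of $f$. By [4, Theorem 2.1], a fixed fraction of the $B^M$ directions then make angles with $-g_i$ that are bounded away from $\pi/2$. With exact linesearches, that method enters the region where our $f$ is quadratic and terminates finitely.

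## 3. Stability of slow convergence.

### 3.1. Linearization of the coupled iteration.

Let $B=Q-ww^T$ be indefinite, and suppose that the shift rule has a constant value $\sigma$ near $B$. We consider two kinds of *base orbit* on the quadratic $\frac12x^TQx$.

- **(E)** Linesearches are exact, $\lambda_1$ and $\lambda_n$ are simple, and $x$ is a balanced point of $V=\operatorname{span}(q_1,q_n)$. The numbers $\alpha,\rho$ are given by (6). Put $\psi(\zeta)=(1-\zeta^2)/(1-\rho\zeta)$.
- **(U)** All steplengths are $\alpha=1$, $\lambda_1$ is simple, and $0\neq x\in V=\operatorname{span}(q_1)$. By (5), $B_+=B$ and $x_+=\rho x$ with $\rho=1-t_1$. Put $\psi(\zeta)=1-\zeta$.

In both cases we require $w\perp V$. For the indices with $q_j\perp V$, define

$$a_j=\frac{1-\alpha t_j}{\rho}\in(-1,1),\qquad \pi_j=\frac{(q_j^Tw)^2}{\lambda_j+\sigma},$$

$$\Gamma(\zeta)=\psi(\zeta)\Big(1-\frac\zeta\rho\Big)\sum_j\frac{\pi_j}{1-a_j\zeta}.$$

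Our stability condition is

$$\Gamma(\zeta)\ne1\qquad\text{for all complex }\zeta\text{ with }|\zeta|\le1. \tag{11}$$

The iteration on a quadratic is homogeneous in $x$. Near a base orbit it therefore defines a smooth map $\Phi$ of the states $Z=(Q,x/\|x\|,B)$, leaving $Q$ unchanged. Let $Z_*$ be the initial state of the base orbit.

The space $V$ depends smoothly on $Q$. Hence the conditions $x\in V$ and $(B-Q)V=0$ define a smooth manifold $\mathcal M$ near $Z_*$. Every point of $\mathcal M$ is fixed by $\Phi^2$, by Lemma 1 in case (E) and directly in case (U).

**LEMMA 5.** *If (11) holds, the map induced by $D\Phi^2(Z_*)$ modulo the tangent space of $\mathcal M$ has spectral radius less than one.*

*Proof.* Every variation of $Q$ extends to a tangent vector of $\mathcal M$. We may therefore fix $Q$ and use normalized coordinates. On the base orbit $E=\omega\omega^T$, where $\omega=Q^{-1/2}w$. For the unit step $d=s/\|s\|$, expansion of $\mathbb B(I-E;d,d)$ gives

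$$E_+=(I-dd^T)E(I-dd^T)+O(\|Ed\|^2). \tag{12}$$

Let $P$ and $P_\perp$ be the orthogonal projections onto $V$ and $V^\perp$. Coordinates transverse to $\mathcal M$ are

$$z=P_\perp x/\|s\|,\qquad X=P_\perp EP,\qquad Y=PEP.$$

Let $\bar d$ and $\bar d'$ be the current and next unit steps of the base orbit. All remaining equations are understood to first order.

By (12), $Y_+=(I-\bar d\bar d^T)Y(I-\bar d\bar d^T)$. This is zero in case (U). In case (E), we have $\bar d^T\bar d'=-\rho$, so two steps multiply $\|Y\|$ by at most $\rho^2$.

Next put $\nu=P_\perp d$, $h=X\bar d$, and $r=P_\perp Ed$. Equations (5) and (12) yield

$$r=h+\omega\omega^T\nu,\qquad \nu=T(r-\alpha z),\qquad \rho z_+=z+\nu,\qquad X_+=X-r\bar d^{\,T}. \tag{13}$$

Variations of $\alpha$, $\|s\|$, and $P_\perp EP_\perp$ do not enter, since they multiply quantities that vanish on the base orbit. The first two equations determine $r$ and $\nu$, because $T^{-1}-\omega\omega^T$ is p.d.

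In case (U), the last equation is $h_+=h-r$. In case (E), put $h'=X\bar d'$. The two base directions alternate, so that

$$h_+=h'+\rho r,\qquad h'_+=h-r.$$

In either case the system has constant coefficients. Suppose that it has an eigenvector with eigenvalue $\xi=1/\zeta$, where $|\zeta|\le1$. Then $(\xi^2-1)h=(\rho\xi-1)r$ in case (E), and $(\xi-1)h=-r$ in case (U). Substitution into the first equation of (13) gives

$$r=\psi(\zeta)\,\omega\omega^T\nu.$$

The next two equations give

$$q_j^Tz=\frac{t_j\,q_j^Tr}{\rho(\xi-a_j)},\qquad q_j^T\nu=\frac{1-\zeta/\rho}{1-a_j\zeta}\,t_j\,q_j^Tr.$$

Since $t_j(q_j^T\omega)^2=\pi_j$, we obtain $\omega^T\nu=\Gamma(\zeta)\,\omega^T\nu$. By (11), $\omega^T\nu=0$. It follows that $r,z,h$, and in case (E) also $h'$, are zero. This is a contradiction. ∎

### 3.2. Open sets with exact linesearches.

**LEMMA 6.** *Let $f$ be strongly convex. Suppose that a run with exact linesearches or unit steps has p.d. matrices $B_0,\dots,B_{N-1}$, where $N\ge0$, and then enters a base orbit of the corresponding kind that satisfies (11). Suppose also that $k$ is quadratic and $f=\frac12x^TQx$ on $\Omega=\{x:\|x\|_Q\le2\|x_N\|_Q\}$.*

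*Then, for all sufficiently close data, the run is infinite, $\sigma_i=\sigma$ for $i\ge N$, and $B_i$ converges to a nonsingular indefinite matrix. The convergence factor exists and tends to $\rho$ as the perturbation tends to zero.*

*Proof.* The first $N$ iterations use no shift and have nonzero denominators. They depend continuously on the data, with strong convexity ensuring this for exact steplengths.

Consider a perturbation of size $\varepsilon$. From now on, $k$, $u$, and the run refer to the perturbed data. Let $x_*$ be the minimizer, let $Q'=\nabla^2f(x_*)$, and put

$$r_i=\|x_i-x_*\|,\qquad Z_i=\big(Q',\,(x_i-x_*)/r_i,\,K(x_*)+A_i\big).$$

Then $Z_N\to Z_*$ as $\varepsilon\to0$. On $\Omega$ the third derivatives of $k$ and $u$ are $O(\varepsilon)$. As long as $Z_i$ remains in a small fixed neighborhood of the base orbit, Taylor's theorem gives

$$g_i=Q'(x_i-x_*)+O(\varepsilon r_i^2),\qquad \hat y_i=Q's_i+O(\varepsilon r_i\|s_i\|).$$

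Also, $K(x_i)$ and $K(x_{i+1})$ equal $K(x_*)+O(\varepsilon r_i)$. The steplength differs from that of the quadratic iteration by $O(\varepsilon r_i)$. Hence

$$Z_{i+1}=\Phi(Z_i)+O(\varepsilon r_i). \tag{14}$$

The ratio of successive $Q'$-norm errors likewise differs by $O(\varepsilon r_i)$ from its quadratic value at $Z_i$, and so is at most $(1+\rho)/2$. Thus the iterates stay in $\Omega$, and the remainders in (14) sum to $O(\varepsilon)$, for as long as the states remain in the neighborhood.

Choose local coordinates $(p,c)$, centered at $Z_*$, in which $\mathcal M=\{p=0\}$. Write $\Phi^2(p,c)=(p',c')$. Since $\Phi^2$ fixes $\mathcal M$ pointwise, Lemma 5 provides a norm and constants $\theta<1$ and $L$ such that, near $Z_*$,

$$\|p'\|\le\theta\|p\|,\qquad \|c'-c\|\le L\|p\|.$$

Let $(p_l,c_l)$ be the coordinates of $Z_{N+2l}$. Up to and including a first exit from the neighborhood, (14) implies

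$$\sum_l\|p_l\|\le\frac{\|p_0\|+O(\varepsilon)}{1-\theta},\qquad \sum_l\|c_{l+1}-c_l\|\le L\sum_l\|p_l\|+O(\varepsilon).$$

Both bounds tend to zero with $\varepsilon$. For small $\varepsilon$ there is therefore no exit, the states stay uniformly close to the base orbit, and $Z_{N+2l}$ converges to a point of $\mathcal M$. Along the orbit of that point, the matrix and the error ratio are constant. Since $Q-ww^T$ is nonsingular and indefinite, all assertions follow. ∎

To verify (11) in case (E), suppose that only $\pi_2$ and $\pi_3$ can be nonzero. On the unit circle,

$$|1-\zeta/\rho|=|1-\rho\zeta|/\rho,\qquad |1-\zeta^2|=2|\operatorname{Im}\zeta|,$$

$$|(1-a_2\zeta)(1-a_3\zeta)|=|\bar\zeta-a_2-a_3+a_2a_3\zeta|\ge(1-a_2a_3)|\operatorname{Im}\zeta|.$$

The maximum principle gives

$$\max_{|\zeta|\le1}|\Gamma(\zeta)|\le\frac{2\big(\pi_2+\pi_3+|\pi_2a_3+\pi_3a_2|\big)}{\rho\,(1-a_2a_3)}. \tag{15}$$

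For $n=3$, read $\pi_3=a_3=0$. We can now prove the main result.

**THEOREM 7.** *Fix $\eta\in(0,1)$, $\kappa>1$, and a geometric rule with any seed and growth factor $\beta$. Assume that*

$$n\ge4\ \text{ and }\ \beta\rho_*(\kappa)>1,\qquad\text{or}\qquad n=3\ \text{ and }\ \beta\rho_*(\kappa)>2.$$

*For every $0<\bar\rho<\rho_*(\kappa)$, there is an open set of data, containing a smooth instance of (4), on which the following hold with exact linesearches.*

(i) *Both $k$ and $u$ are strongly convex, $A_0$ is p.d., and $I\preceq\nabla^2f\preceq\kappa I$ everywhere.*

(ii) *The matrices $B_i$ converge to a nonsingular indefinite matrix, and $\sigma_i$ is eventually a positive constant.*

(iii) *The convergence factor exists and lies in $(\bar\rho,1)$.*

*For doubling, this applies whenever $n\ge4$ and $\kappa>3$.*

*Proof.* Let $n\ge4$. Choose $1<\lambda_1<\lambda_n<\kappa$ so that

$$\rho':=\frac{\lambda_n-\lambda_1}{\lambda_n+\lambda_1}>\max\{\bar\rho,1/\beta\}.$$

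Then choose $a\in(0,1)$ and $W\in(1/\beta,1)$ with $2W<\rho'(1+a^2)$. Let

$$\lambda_2=\frac{\lambda_1+\lambda_n-a(\lambda_n-\lambda_1)}2,\qquad \lambda_3=\dots=\lambda_{n-1}=\frac{\lambda_1+\lambda_n+a(\lambda_n-\lambda_1)}2.$$

For a large integer $l$, put

$$\sigma=\bar\sigma\beta^l,\qquad w=\sqrt{W\sigma/2}\,(q_2+q_3).$$

The least eigenvalue of $Q-ww^T$ is $-W\sigma+O(1)$, which lies strictly between $-\sigma$ and $-\sigma/\beta$. The rule thus returns $\sigma$ on a neighborhood of this matrix.

As $l\to\infty$, the balanced orbit satisfies

$$\rho\to\rho',\qquad a_2\to a,\qquad a_3\to-a,\qquad \pi_2,\pi_3\to W/2.$$

The right side of (15) tends to $2W/(\rho'(1+a^2))<1$. Fix $l$ so large that (11) holds and $\rho>\bar\rho$. Lemma 3, with small $\delta$, gives an instance of (4) that enters this orbit and satisfies (i) with a margin. Lemma 6 supplies the open set.

For $n=3$, choose $\rho'>\max\{\bar\rho,2/\beta\}$ and repeat the argument with $a=0$ and $w=\sqrt{W\sigma}\,q_2$. ∎

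The fourth dimension matters for these orbits. If $n=3$ and $\sigma\le2|\lambda_{\min}(B)|$, then $\pi_2>1/2$. The equation $\Gamma=1$ reduces to a cubic whose roots have product of modulus $\rho(1-\pi_2)/\pi_2<1$. Reversing the calculation in Lemma 5 produces an eigenvalue of modulus greater than one. Doubling beyond the seed therefore makes the three-dimensional base orbits (E) linearly unstable. Spreading the matrix error over two eigenvectors near opposite ends of the spectrum restores stability.

### 3.3. Open sets with unit steps.

The linesearch in [11] first tries $\alpha=1$. For $B^P$ it accepts this step if the strong Wolfe conditions

$$f(x_{i+1})\le f(x_i)+c_1g_i^Ts_i,\qquad |g_{i+1}^Ts_i|\le c_2|g_i^Ts_i| \tag{16}$$

hold. The next result applies to every linesearch with this property. Unlike Theorem 7, it ties the scale of $f$ to the seed.

**THEOREM 8.** *Let $n\ge3$, $\eta\in(0,1)$, $\varepsilon>0$, $0<c_1<1/2$, and $(\sqrt5-1)/2<\rho<c_2<1$. For every geometric rule, there is an open set of data, containing a smooth instance of (4), with the following properties. The functions $k$ and $u$ are strongly convex, and the Hessians of $f$ have condition number at most $1+\varepsilon$. The unit step satisfies (16) at every iteration, the regularization never switches off, and the convergence factor is within $\varepsilon$ of $\rho$.*

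*Proof.* Let $\lambda_1=\bar\sigma(1-\rho)/\rho$, and take $\lambda_2=\dots=\lambda_n$ slightly larger. Apply the unit-step version of Lemma 3 with $\bar x=q_1$ and $w$ parallel to $q_2$. For small $\delta$, the negative eigenvalue of $Q-ww^T$ exceeds $-\bar\sigma$. The shift is then locally equal to $\bar\sigma$, and we obtain a base orbit (U) with factor $\rho$.

On the unit disk $|1-\zeta|/|1-a_2\zeta|\le2/(1+a_2)$. Hence, as $\lambda_2\to\lambda_1$ and $\delta\to0$,

$$|\Gamma(\zeta)|\le\frac{2\pi_2}{1+a_2}\cdot\frac{1+\rho}\rho\longrightarrow\frac{1-\rho^2}\rho<1.$$

Lemma 6 therefore applies.

It remains to check (16). Consider the pair

$$\left(\frac{f(x_{i+1})-f(x_i)}{g_i^Ts_i},\ \frac{g_{i+1}^Ts_i}{g_i^Ts_i}\right).$$

In the unperturbed run it equals $(\frac12+O(\delta),0)$ for $i<N$ and $(\frac{1+\rho}2,\rho)$ afterward. By the proof of Lemma 6, a small perturbation changes it by an amount that is small uniformly in $i$. Thus (16) holds throughout. ∎

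### 3.4. A matching upper bound.

The runs of Theorems 4 and 7 have summable errors, and their matrices and inverses are bounded. Within this class, the factor $\rho_*(\kappa)$ cannot be increased and the dimension cannot be lowered to two. The first part of the proof is the bounded deterioration argument of [2].

**PROPOSITION 9.** *Let $f$ be strongly convex, let $k$ and $u$ have locally Lipschitz Hessians, and let $\kappa$ be the condition number of $Q=\nabla^2f(x_*)$. Consider an infinite run of (2)–(3) with exact linesearches and any shift rule. If $\sum_i\|x_i-x_*\|<\infty$ and $B_i,B_i^{-1}$ are bounded, then*

$$\limsup_{i\to\infty}\frac{\|x_{i+1}-x_*\|_Q}{\|x_i-x_*\|_Q}\le\rho_*(\kappa).$$

*If $n=2$, the convergence is superlinear.*

*Proof.* Translate $x_*$ to zero and use normalized coordinates. Put $d_i=s_i/\|s_i\|$, $F_i=B_i^{-1}-I$, and $\epsilon_i=\|x_i\|+\|x_{i+1}\|$. The matrix updated in (3) is $B_i+O(\epsilon_i)$, and $\hat y_i=s_i+O(\epsilon_i\|s_i\|)$. The inverse BFGS formula does not require definiteness, and it gives

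$$F_{i+1}=(I-d_id_i^T)F_i(I-d_id_i^T)+O(\epsilon_i). \tag{17}$$

In the Frobenius norm, $\|F_{i+1}\|_F^2\le\|F_i\|_F^2-\|F_id_i\|^2+O(\epsilon_i)$. Summation shows that $F_id_i\to0$, and hence $(I-B_i)d_i=B_iF_id_i\to0$.

Let $T_i$ be the matrix $T$ of (5) for the shift $\sigma_i$. Then $s_i=T_i((I-B_i)s_i-\alpha_ig_i)$ and $\|T_i\|\le1$. The angle between $s_i$ and $-T_ig_i$ therefore tends to zero. The condition number of $T_i$ is at most $\kappa$, so the Kantorovich inequality gives $\sin\angle(g_i,T_ig_i)\le\rho_*(\kappa)$. Since $g_i=x_i+O(\|x_i\|^2)$,

$$\sin\angle(d_i,x_i)\le\rho_*(\kappa)+o(1).$$

The exact linesearch gives $x_{i+1}=(I-d_id_i^T)x_i+O(\|x_{i+1}\|^2)$, which proves the bound.

The same relations show that $|d_i^Td_{i+1}|\le\rho_*(\kappa)+o(1)$. Moreover, $F_{i+1}d_i\to0$ by (17), and $F_{i+1}d_{i+1}\to0$. For $n=2$ this forces $F_i\to0$. Then $T_i=I$ eventually, and the error ratios tend to zero. ∎

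### 3.5. Discussion for quadratic functions.

Suppose that $k$ and $u$ are quadratic, $f$ is strictly convex, and $K\succ0$. By [11, Proposition 15], the algorithm with $A_0=0$ and exact linesearches terminates within $\operatorname{rank}(\nabla^2u)+1$ iterations. We show that two extensions of this result fail already at rank one.

First, regularization cannot replace the assumption $K\succ0$. Take

$$Q=\operatorname{diag}(1,2,18,19),\qquad w=(0,17,17,0)^T,\qquad \nabla^2u=ww^T,\qquad A_0=0.$$

The least eigenvalue of $K=Q-ww^T$ is about $-568.1$, so doubling from $\bar\sigma=1$ gives $\sigma=1024$. The point $x_0=(19\sqrt{1025},0,0,\sqrt{1043})^T$ is balanced, and

$$\rho\approx0.898,\quad a_2\approx0.887,\quad a_3\approx-0.891,\quad \pi_2\approx0.282,\quad \pi_3\approx0.277.$$

The right side of (15) is about $0.70$. By Lemma 6 with $N=0$, all nearby runs converge linearly with factor near $\rho$.

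Second, consider the subspace updates [11, (53)–(56)]. When $u$ depends only on some of the coordinates, they apply BFGS to the corresponding principal submatrix. On a quadratic, both versions reduce to

$$B^L_+=\mathbb B(B^L;s^L,Q^Ls^L), \tag{18}$$

where $L$ denotes restriction to those coordinates. All other entries of $B$ are unchanged.

**PROPOSITION 10.** *For $0<\epsilon<1/100$, let $f(x)=\frac12x^TQx$ and $u(x)=\frac7{10}(a^Tx)^2$, where*

$$Q=\begin{pmatrix}2&1&1&0\\1&3&-1&0\\1&-1&2&0\\0&0&0&\epsilon\end{pmatrix},\qquad a=(1,1,0,0)^T.$$

*Then $K\succ0$. There is a starting point from which (18) on the first two coordinates, with $A_0=0$, exact linesearches, and any shift rule, gives*

$$f(x_{i+1})\ge(1-100\epsilon)f(x_i)>0\qquad(i\ge1).$$

*The full-space algorithm terminates within two iterations.*

*Proof.* Put $z=(\frac23,0,-\frac13,0)^T$, $v=(0,0,\frac32,1/\epsilon)^T$, and $c=9+2/\epsilon$. The matrix $Q$ is p.d., and

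$$Qz=a,\qquad z^TQz=\tfrac23,\qquad z^TQv=0,\qquad v^TQv=c/2.$$

Since $\frac75\cdot\frac23<1$, the matrix $K=Q-\frac75aa^T$ is p.d. Also, $K^{-1}Qz=15z$ and $K^{-1}Qv=v$.

Start at $x_0=30v-cz$. The first step is parallel to $cz-2v$. Therefore $x_1$ is a nonzero multiple of the $Q$-orthogonal vector $\frac32z+v=(1,0,1,1/\epsilon)^T$. The restricted step is parallel to $(1,0)^T$, and (18) gives $B_1=Q-\frac76e_2e_2^T$. The Rayleigh quotient of $B_1$ at $(-1,1,1,0)^T$ is $-1/18$, so $\sigma>1/18$.

The plane $V$ spanned by $(1,0,1,0)^T$ and $e_4$ contains $x_1$. These are eigenvectors of $Q$ with eigenvalues $3$ and $\epsilon$, and $B_1=Q$ on $V$. Along the zigzag of Lemma 1, each $s^L$ is a nonzero multiple of $(1,0)^T$. Hence (18) also leaves $B_1$ unchanged, and the run follows that zigzag.

Scale $x_1$ so that $g_1=(3,0,3,1)^T$. The step is parallel to $p=(3,0,3,\theta)^T$, where $\theta=(3+\sigma)/(\epsilon+\sigma)<55$. The constant error ratio $\rho$ satisfies

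$$1-\rho^2=\frac{(g_1^Tp)^2}{(p^TQp)(x_1^TQx_1)}\le\frac{73^2}{54}\,\epsilon<100\epsilon.$$

The last assertion is the rank-one case of the termination result quoted above. ∎

## 4. Conclusion and further developments.

The closeness assumption in the superlinear convergence theorem for $B^P$ cannot be replaced by strong convexity, an exact initial Hessian, and exact linesearches. Under the dimension and conditioning assumptions of Theorem 7, any fraction $\eta\in(0,1)$ of Hessian information admits open sets of problems with nearly the steepest descent factor. On the same problems, BFGS with no Hessian information is superlinear.

We have not estimated the size of these open sets, and our results do not say how often they are met in practice. We also have not treated shift rules with memory, or removed the hypotheses on the run in Proposition 9. All of the examples rely on an indefinite matrix being retained while only the search direction is regularized. Safeguards that modify the stored matrix, or that take a secant pair along a direction of negative curvature of $B_i$, are not covered by these lower bounds.
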